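\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A One-Step Contraction Treatment of Contagion in Acyclic Trade Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Goods moving through a trade network can carry infection, and the long-run payoff of a trader depends on how likely that trader is to be infected. McAlister, Brunner, Galvin and Fefferman model these probabilities by a nonlinear recursion on a finite acyclic network. Their main theorem states that the recursion converges to an explicit fixed point, and their proof is an induction over the vertices supported by a three-case lemma on sequences. Here we replace both by one inequality: in a maximum norm that discounts downstream vertices, each time step shrinks the error by a fixed factor. We keep their hypotheses and exclude a single boundary case, that of a player who in every step is certain to recover if infected and certain to be infected by the environment if healthy. In that case the printed theorem is false, and the same inequality identifies exactly the initial states from which convergence still holds.
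\end{abstract}

\begin{highlights}
\item One weighted norm estimate replaces an induction and a lemma on sequences
\item Outside one boundary case, convergence on acyclic networks is geometric
\item In the boundary case, the initial states that converge are determined exactly
\end{highlights}

\end{frontmatter}

\section{Introduction}

Trade in live animals ties an economic problem to an epidemiological one. What a trader spends on hygiene changes the risk faced by every customer downstream, and that risk in turn changes what the trader can earn. McAlister, Brunner, Galvin and Fefferman \cite{MBGF} describe this feedback as a game on an acyclic network. To assign long-run payoffs they need the infection probabilities to settle down, and their main result \cite[Theorem 1]{MBGF} supplies the limit. Our purpose is to give that result a short proof.

The original argument treats one vertex at a time. It solves the recursion at the first player, and regards each later player as a scalar affine recursion whose coefficients converge. An appendix then proves that such recursions converge, with separate estimates for a positive, zero and negative limiting slope. Questions of this kind have also been studied for triangular maps in general, for example by Cima, Gasull and Ma\~nosa \cite{CGM} and by Balreira, Elaydi and Lu\'is \cite{BEL}. We use none of these convergence results.

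A second body of work concerns the same recursion as a discrete-time susceptible--infected--susceptible model. Prasse and Van Mieghem \cite[Proposition 1]{PVM} wrote down the equation satisfied by the deviation from equilibrium, and Liu, Cui, Li and Buss \cite[Theorem 1]{LCLB} used it to prove convergence to the endemic state from every nonzero initial state. Both papers assume that the network is strongly connected, and that at each vertex the recovery probability and the incoming infection weights add up to at most one. The first assumption fails for acyclic networks, and the second is not made in \cite{MBGF}.

Our proof borrows two ideas. One is the deviation equation just mentioned, which we rederive in a line. The other is the classical device of scaling coordinates geometrically so that the off-diagonal part of a triangular matrix becomes small, as in the proof of \cite[Lemma 5.6.10]{HJ}. What we add is the observation that together they control the whole network in a single time step. No induction over the vertices, limit lemma or distinction of signs is needed to prove convergence, and a rate comes with it. One boundary case has to be set aside, because the statement printed in \cite{MBGF} fails there, and we settle that case separately.

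In section \ref{Model}, we recall the model and describe the boundary case. In section \ref{Stationary}, we state and prove the convergence theorem and then treat the boundary case. Section \ref{Example} illustrates the estimate on three vertices, and section \ref{Discussion} draws a quantitative consequence.

\section{Contagion on an Acyclic Network}\label{Model}

Consider an acyclic weighted digraph on the vertices $1,\dots,n$, listed in topological order. The first $m$ vertices, where $1\le m<n$, are environmental sources: they have no incoming edges and are always infected. The others are players. Let $s_{j,i}\geq 0$ be the weight of the edge from $i$ to $j$, and let $r_j$ be the probability that $j$, once infected, is still infected a step later. The hypotheses of \cite[Theorem 1]{MBGF} give
\begin{equation}\label{hyp}
\begin{gathered}
s_{j,i}=0 \ \text{ if } i\geq j \text{ or } j\leq m,\qquad \sum_{i}s_{j,i}\leq 1 \ \text{ for all } j,\\
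r_j=1 \ \text{ for } j\leq m,\qquad 0\leq r_j<1 \ \text{ for } j>m.
\end{gathered}
\end{equation}
Write $S=[s_{j,i}]$ and $\Omega=\{1\}^m\times[0,1]^{n-m}$. A vector $p\in\Omega$ of infection probabilities is updated by
\begin{equation}\label{T}
[Tp]_j=r_jp_j+(1-p_j)[Sp]_j.
\end{equation}
This is the operator $Tp=Sp+Rp-Sp*p$ of \cite{MBGF}, where $R=\operatorname{diag}(r_j)$ and $*$ is the entrywise product. (The sums displayed there write $s_{i,j}$ for our $s_{j,i}$. We index so as to agree with the product $Sp$.) The right side of \eqref{T} is a convex combination of $r_j$ and $[Sp]_j$, and it equals $1$ for $j\le m$, so $T$ maps $\Omega$ into $\Omega$.

The proposed limit is defined by forward substitution:
\begin{equation}\label{pstar}
p^\star_j=\begin{cases}
1& j\leq m,\\[4pt]
\dfrac{\sum_{i<j}s_{j,i}p^\star_i}{1-r_j+\sum_{i<j}s_{j,i}p^\star_i}& j>m.
\end{cases}
\end{equation}
For every player we have $1-r_j>0$, so the quotient is defined and $0\le p^\star_j<1$. Clearing the denominator shows that $Tp^\star=p^\star$.

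Call a player $j$ \textit{alternating} if
\[
r_j=0\qquad\text{and}\qquad \sum_{i\leq m}s_{j,i}=1.
\]
At such a player $[Tp]_j=1-p_j$ and $p^\star_j=\frac12$. Thus the network with $n=2$, $m=1$, $s_{2,1}=1$ and $r_2=0$ has the periodic orbit $(1,0)\mapsto(1,1)\mapsto(1,0)$, although it meets every hypothesis printed in \cite[Theorem 1]{MBGF}. This is an omission in the statement and does not affect the intended application. The text before that theorem assumes small environmental uptake, and its proof opens by asserting that $|r_j-\sum_{i\le m}s_{j,i}|<1$ for all players, which says precisely that none is alternating.

\section{Convergence to the Stationary Probabilities}\label{Stationary}

An error at one vertex affects only that vertex and those after it. We therefore measure errors in a norm in which each vertex counts much less than the one before, so that whatever is passed downstream is almost negligible.

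\begin{theorem}\label{main}
Suppose that \eqref{hyp} holds and that no player is alternating. Then $T^kp$ converges to $p^\star$, at a geometric rate, for every $p\in\Omega$.
\end{theorem}

\begin{proof}
Put $a=Sp^\star$. Subtracting $p^\star_j=r_jp^\star_j+(1-p^\star_j)a_j$ from \eqref{T} gives
\begin{equation}\label{error}
[Tp-p^\star]_j=(r_j-a_j)\,[p-p^\star]_j+(1-p_j)\,[S(p-p^\star)]_j.
\end{equation}

Let $c=\max_{j>m}|r_j-a_j|$. Then $c<1$. Indeed, for a player $j$ we have $r_j\in[0,1)$ and $a_j\in[0,1]$, so $|r_j-a_j|\geq1$ requires $r_j=0$ and $a_j=1$. Since row $j$ sums to at most $1$ and $p^\star_i<1$ for $i>m$, the equality $a_j=1$ forces $\sum_{i\le m}s_{j,i}=1$, and $j$ would be alternating.

Choose $0<\theta<1-c$ and define $\|x\|=\max_j\theta^j|x_j|$. For every vector $x$,
\begin{equation}\label{small}
\theta^j\,\big|[Sx]_j\big|\leq\sum_{i<j}s_{j,i}\,\theta^{j-i}\,\|x\|\leq\theta\|x\|.
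\end{equation}
The left side of \eqref{error} vanishes for $j\le m$. For $j>m$, multiply \eqref{error} by $\theta^j$ and use \eqref{small} together with $0\le 1-p_j\le1$. We obtain
\begin{equation}\label{contraction}
\|Tp-p^\star\|\leq(c+\theta)\,\|p-p^\star\|\qquad\text{for all }p\in\Omega.
\end{equation}
Hence $\|T^kp-p^\star\|\leq(c+\theta)^k\|p-p^\star\|$, which tends to $0$ because $c+\theta<1$.
\end{proof}

\subsection{The boundary case}

If alternating players are allowed, the same estimate determines every instance in which the conclusion of \cite[Theorem 1]{MBGF} is true.

\begin{theorem}\label{boundary}
Suppose that \eqref{hyp} holds and let $p\in\Omega$. Then $T^kp\to p^\star$ if and only if $p_j=\frac12$ at every alternating player $j$.
\end{theorem}

\begin{proof}
At an alternating player, $[T^kp]_j$ takes the values $p_j$ and $1-p_j$ in turn, so the condition is necessary. If it holds, every iterate agrees with $p^\star$ at the alternating players, just as it does at the sources, and the left side of \eqref{error} vanishes there along the orbit. Take the maximum defining $c$ over the remaining players only, with $c=0$ if there are none. The argument above then gives $c<1$ and gives \eqref{contraction} at every point of the orbit.
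\end{proof}

\section{A Numerical Example}\label{Example}

A small supply chain shows why the weights are needed. Take one source and two players, with $s_{2,1}=\frac12$, $s_{3,2}=1$, $s_{3,1}=0$, $r_2=\frac12$ and $r_3=0$. Neither player is alternating, and we find $p^\star=(1,\frac12,\frac13)$ and $c=\frac12$. The state $p=(1,1,0)$ is sent to $Tp=(1,\frac12,1)$, so
\[
p-p^\star=\left(0,\tfrac12,-\tfrac13\right),\qquad Tp-p^\star=\left(0,0,\tfrac23\right).
\]
The largest error has grown from $\frac12$ to $\frac23$, but it has also moved downstream. In the weighted norm with $\theta=\frac14$ the error has fallen from $\frac1{32}$ to $\frac1{96}$, well within the factor $c+\theta=\frac34$ guaranteed by \eqref{contraction}.

\section{Discussion}\label{Discussion}

Acyclicity supplies the formula \eqref{pstar}, and after that it is used only in \eqref{small}, through the fact that the exponent of $\theta$ rises by at least one along each edge. We may therefore replace the exponent $j$ by the depth $h_j$, the largest number of edges in a directed path ending at $j$. The initial error has norm at most $1$, so under the hypotheses of Theorem \ref{main} the choice $\theta=(1-c)/2$ gives
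\[
\big|[T^kp]_j-p^\star_j\big|\leq\left(\frac{2}{1-c}\right)^{h_j}\left(\frac{1+c}{2}\right)^{k}
\qquad\text{for all } p\in\Omega \text{ and } k\ge0.
\]
This bound depends on the network only through $c$ and the depth of the vertex. For the layered networks of producers, distributors and consumers examined in \cite{MBGF}, the depth is at most three however many traders each layer contains. Like the original theorem, the bound concerns the deterministic recursion \eqref{T}. Within that model it tells us how long the transient can last before the stationary probabilities, from which long-run payoffs are computed, become accurate.

\end{document}
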